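\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\M}{\mathscr M}
\newcommand{\Y}{\mathcal Y}
\newcommand{\I}{\mathcal I}
\newcommand{\calL}{\mathcal L}
\newcommand{\calE}{\mathcal E}
\newcommand{\calR}{\mathcal R}
\newcommand{\calN}{\mathcal N}
\newcommand{\Sp}{\mathfrak S_p}
\newcommand{\one}{\mathbf 1}
\newcommand{\err}{\operatorname{err}}

\title{Observability of infinite dimensional stochastic linear systems along one sample path}
\author{Claude}
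\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask what one sample path of the output reveals about the initial state of the system $dX=AX\,dt+\M X\,dW$, $Y=CX$. Here $A$ generates a semigroup on a Hilbert space, $C$ is admissible, $(C,A)$ is exactly observable in time $\tau$, $\M$ is bounded and linear, and $W$ is a scalar Brownian motion. First, we show that the observability inequality survives when the expectation is restricted to any event of probability $p>0$, at the cost $\exp(c\log^{3/2}(e/p))$. Second, if $\|\M\|$ is small and $W$ is recorded with the output, we reconstruct the initial state from one path on $[0,t]$, $t\ge\tau$, with relative mean square error at most $\exp(-ct/\|\M\|^2)$, and exactly from one path on $[0,\infty)$. Third, if $\M$ lies in a Schatten class, whatever its norm, we prove that almost every realization of the system is exactly observable in any time $t>\tau$. This covers wave equations with a potential $a(x)\dot W(t)$, $a\in L^\infty$, under the geometric control condition. Finally, we construct transport systems for which the two rates are attained, up to the value of $c$. In particular, exact recovery in finite time can be impossible for arbitrarily weak noise. For strong noise it can be impossible even in infinite time.
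\end{abstract}

\section{Introduction}\label{sec:intro}
Exact observability allows an initial state to be recovered, in a stable way, from a measured output. The deterministic theory with unbounded observation operators is presented in \cite{TW}. For stochastic partial differential equations, observability inequalities have mostly been derived from Carleman estimates \cite{Lu13,LZ21,Zhang}; see \cite{LL,LW,LZ15} for unique continuation and inverse problems. An abstract framework is due to Lahbiri and Hadd \cite{LH}. They define the output through the Yosida extension of an admissible observation operator, and show that exact observability persists in mean square under drift and noise terms with a small Lipschitz constant. These observability inequalities bound the initial state by the \emph{expected} energy of the output. They use all sample paths at once, whereas an experiment produces only one. A single realization of a white noise source is known to determine the scattering relation of a metric \cite{HLO}, but we know of no earlier study of whether one path determines the initial state in the framework of \cite{LH}.

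We answer this question for linear noise. All Hilbert spaces below are complex and separable, and $W$ is the coordinate process on the one-dimensional Wiener space $(\Omega,\P)$, with natural filtration $(\mathcal F_t)$. Let $A$ generate a $C_0$-semigroup $(T(t))_{t\ge0}$ on $H$, let $\M\in\calL(H)$, and let $C\in\calL(D(A),\mathscr Y)$ be admissible for $A$. This means that $x\mapsto CT(\cdot)x$ extends to a continuous map $\Psi$ from $H$ to $\Y_\infty:=L^2_{loc}([0,\infty),\mathscr Y)$. We write $\Psi_t x$ for the restriction of $\Psi x$ to $[0,t]$, an element of $\Y_t:=L^2([0,t],\mathscr Y)$. Our system is
\begin{align}\label{sys}
\begin{cases}
dX(t)=AX(t)\,dt+\M X(t)\,dW(t),& t>0,\quad X(0)=\xi\in H,\\
Y(t)=CX(t),& t>0,
\end{cases}
\end{align}
and $Y^\xi_t$ denotes its output on $[0,t]$, viewed as a random element of $\Y_t$. A prescribed control, as in \cite{LH}, would only add to the output a functional of $W$ that does not depend on $\xi$.

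Without noise, $(C,A)$ is $\tau$-exactly observable if, for some $\delta>0$,
\begin{align}\label{obs}
\|\Psi_\tau x\|\ge\delta\|x\|,\qquad x\in H.
\end{align}
With noise, the definition of \cite[Section 5]{LH} asks that, for some $\kappa>0$,
\begin{align}\label{msobs}
\E\|Y_\tau^\xi\|^2\ge\kappa^2\|\xi\|^2,\qquad \xi\in H.
\end{align}
Since $\E Y^\xi_\tau=\Psi_\tau\xi$, \eqref{obs} implies \eqref{msobs} for every $\M$; compare \cite[Section 3.3]{LZ21}. To measure what can be done with one path, we put, for $0<t\le\infty$,
\begin{align}\label{err}
\err(t):=\inf_{\calR}\ \sup_{\xi\ne0}\ \frac{\E\|\calR(W,Y_t^\xi)-\xi\|^2}{\|\xi\|^2},
\end{align}
where $\calR$ ranges over all Borel maps $\Omega\times\Y_t\to H$. Thus the observer knows the system and the path of the noise, and may process the data in any way.

In Section \ref{sec:calculus}, we set up a calculus in which the solution operators of \eqref{sys} can be applied to data depending on the whole Brownian path. Such compositions are estimated by scalar random variables.

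In Section \ref{sec:events}, we prove that \eqref{msobs} improves itself. For every event $\Omega_0$ of probability $p>0$,
\begin{align}\label{event}
\|\xi\|^2\le \exp\big(c\log^{3/2}(e/p)\big)\,\E\big(\one_{\Omega_0}\|Y^\xi_\tau\|^2\big),\qquad\xi\in H,
\end{align}
see Theorem \ref{thm:event}. In particular, two given distinct states have distinct outputs almost surely.

In Section \ref{sec:recon}, we assume \eqref{obs} and turn to reconstruction. The deterministic left inverse of $\Psi_\tau$ gives $\err(\tau)=O(\|\M\|^2)$. For small $\|\M\|$, Theorem \ref{thm:recon} gives an explicit and stable procedure with
\begin{align}\label{rate}
\err(t)\le\exp(-ct/\|\M\|^2)\quad(t\ge\tau),\qquad \err(\infty)=0 .
\end{align}
If $\M$ lies in a Schatten class, no smallness is needed and more is true. For $t>\tau$, almost every realization satisfies an observability inequality on $[0,t]$ for all initial states simultaneously, see Theorem \ref{thm:as}. We apply this to the stochastic wave equation.

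In Section \ref{sec:transport}, we show that \eqref{event} and \eqref{rate} are optimal up to the value of $c$. Thus a system may separate each pair of states almost surely, and still admit no procedure that recovers the state in finite time. For strong noise, we obtain $\err(\infty)\ge1/4$ in an example satisfying \eqref{obs}.

Our proofs use that the coefficients are linear and deterministic. We do not treat the semilinear systems of \cite{LH}, nor the random coefficients allowed by Carleman estimates.

\section{A pathwise calculus for stochastic linear systems}\label{sec:calculus}
To invert the map $\xi\mapsto Y_t^\xi$, we must apply random operators to random vectors which are not independent of them. This needs care, because solution maps are in general only strong random operators in the sense of Skorokhod \cite{Sk}. For instance, take $H=\ell^2\oplus\ell^2$, $A(a,b)=(0,(2\pi ikb_k)_{k\ge1})$ and $\M(a,b)=(b,0)$. Then $X(1)=((a_k+g_kb_k)_k,b)$, and the independent Gaussian variables $g_k=\int_0^1e^{2\pi iks}dW(s)$ form an unbounded sequence. We therefore work with chaos kernels, in the manner of Maassen's kernel calculus \cite[Chap.~IV]{Meyer}.

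\subsection{Operator valued kernels}
Let $\Gamma$ be the set of finite subsets $\alpha=\{s_1<\dots<s_n\}$ of $[0,\infty)$. We give it Lebesgue measure on each simplex and unit mass at $\emptyset$. For a Hilbert space $E$, the sum of iterated It\^o integrals
\[
\I(f):=f(\emptyset)+\sum_{n\ge1}\int_{s_1<\dots<s_n}f(\{s_1,\dots,s_n\})\,dW(s_1)\cdots dW(s_n)
\]
defines a unitary map $\I:L^2(\Gamma,E)\to L^2(\Omega,E)$.

\begin{definition}
A \emph{kernel} from $E$ to $F$ is a strongly measurable map $K:\Gamma\to\calL(E,F)$ such that $\|K(\alpha)\|\le ab^{|\alpha|}\one_{\{\alpha\subset[0,t]\}}$ for some $a,b,t>0$. Its adjoint is $K^*(\alpha):=K(\alpha)^*$, and the product of two kernels is the kernel
\begin{align}\label{product}
(KL)(\alpha):=\sum_{\alpha'\subset\alpha}\int_\Gamma K(\alpha'\cup\eta)\,L((\alpha\setminus\alpha')\cup\eta)\,d\eta .
\end{align}
We write $K\prec\zeta$ if $\zeta=\I(k)$ for a scalar kernel $k$ with $\|K(\alpha)\|\le k(\alpha)$ a.e.
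\end{definition}

Kernels that agree a.e.\ are identified, and a bounded operator is regarded as a kernel supported by $\{\emptyset\}$. For scalar kernels, the multiplication formula for Wiener integrals states that $\I(kl)=\I(k)\I(l)$, where $kl$ is the product \eqref{product}; see \cite[Chap.~IV]{Meyer}.

A kernel acts path by path as follows. Fix an orthonormal basis $(f_j)$ of $F$ and Borel versions of $\I(K^*f_j)$, and put
\[
K^\omega x:=\sum_j\langle x,\I(K^*f_j)(\omega)\rangle f_j .
\]
This is a linear operator on the space $D(K^\omega)$ of those $x\in E$ for which the series converges. Extended by zero outside this domain, it is a Borel function of $(\omega,x)$.

\begin{lemma}\label{lem:calc}
The product \eqref{product} is associative. Moreover, let $K$ be a kernel from $E$ to $F$, let $L$ be a kernel from $E'$ to $E$, and let $x\in E'$, $y\in F$.
\begin{itemize}
\item[\rm(i)] If $K\prec\zeta$ and $L\prec\zeta'$, then $KL\prec\zeta\zeta'$ and $\E\|\I(Lx)\|^2\le\E(\zeta'^2)\|x\|^2$.
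\item[\rm(ii)] Almost surely, $\langle\I(Lx),\I(K^*y)\rangle=\langle\I(KLx),y\rangle$.
\item[\rm(iii)] Almost surely, $\I(Lx)(\omega)\in D(K^\omega)$ and $K^\omega\,\I(Lx)(\omega)=\I(KLx)(\omega)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\pi_n$ be the projection onto the first $n$ vectors of an orthonormal basis $(e_i)$ of $E$. The matrix entries of $(K\pi_n)L$ are finite sums of products of scalar kernels. By dominated convergence, $(K\pi_n)L\to KL$ strongly at a.e.\ $\alpha$, with a common bound $ab^{|\alpha|}\one_{\{\alpha\subset[0,t]\}}$. The scalar product is associative by the multiplication formula. Inserting such projections between three factors and passing to the limit gives associativity in general.

Assertion (i) follows by taking norms in \eqref{product} and using that $\I$ is isometric. Next,
\[
\langle\pi_n\I(Lx),\I(K^*y)\rangle=\sum_{i\le n}\I(\langle Lx,e_i\rangle)\,\I(\langle Ke_i,y\rangle)=\I(\langle K\pi_nLx,y\rangle).
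\]
Letting $n\to\infty$ proves (ii). Finally, (iii) is (ii) with $y=f_j$ for all $j$.
\end{proof}

\subsection{The kernels of the state and of the output}
Following \cite[Section 2.2]{LH}, the output $Y_t^\xi$ is the limit in $L^2(\Omega,\Y_t)$ of $CJ_\lambda X(\cdot)$ as $\lambda\to+\infty$, where $J_\lambda=\lambda(\lambda-A)^{-1}$ and $X$ is the mild solution. For $0\le s\le t$, define $\Psi_t^s\in\calL(H,\Y_t)$ by $\Psi_t^sx=\one_{[s,t]}(\Psi x)(\cdot-s)$, so that $\|\Psi_t^s\|\le\|\Psi_t\|$. The stochastic Fubini theorem gives
$CJ_\lambda X(\cdot)=\Psi_tJ_\lambda\xi+\int_0^t\Psi^s_tJ_\lambda\M X(s)dW(s)$. Hence the limit exists and
\begin{align}\label{output}
Y_t^\xi=\Psi_t\xi+\int_0^t\Psi_t^s\M X(s)\,dW(s).
\end{align}
Picard iteration now shows that $X(t)=\I(U_t\xi)$ and $Y_t^\xi=\I(O_t\xi)$. Here $U_t(\emptyset)=T(t)$, $O_t(\emptyset)=\Psi_t$, and for $\alpha=\{s_1<\dots<s_n\}\subset[0,t]$,
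\begin{align}\label{kernels}
\begin{split}
U_t(\alpha)&=T(t-s_n)\M T(s_n-s_{n-1})\cdots\M T(s_1),\\
O_t(\alpha)&=\Psi_t^{s_n}\M T(s_n-s_{n-1})\cdots\M T(s_1).
\end{split}
\end{align}
By Lemma \ref{lem:calc}(iii), we have $O_t^\omega\xi=Y_t^\xi(\omega)$ almost surely for each $\xi$.

Let $\vartheta_h\omega=\omega(h+\cdot)-\omega(h)$. Let $K^{[h]}(\alpha)$ be $K(\alpha-h)$ if $\alpha\subset[h,\infty)$, and $0$ otherwise. This translation respects products, and $\I(K^{[h]}x)=\I(Kx)\circ\vartheta_h$. For kernels living on disjoint time intervals, \eqref{product} has a single term. So \eqref{kernels} yields
\begin{align}\label{cocycle}
U_{h+t}=U_t^{[h]}U_h,\qquad O_{h+t}=\big(O_h,\ O_t^{[h]}U_h\big),
\end{align}
where $\Y_{h+t}$ is identified with $\Y_h\oplus\Y_t$.

\section{Observability from an event of positive probability}\label{sec:events}
The aim of this section is a small ball estimate for the output which is uniform in the initial state. Dimension-free estimates of this type are known for polynomials \cite{CW} and for bounded analytic functions in a ball \cite{NSV}, and a zero-one law for analytic functions is proved in \cite{AKSS}. The output is neither a polynomial nor a bounded function of $W$. We restrict it to the circle
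\[
W_\theta:=W\cos\theta+W'\sin\theta,\qquad\theta\in\R,
\]
where $W'$ is an independent copy of $W$. This device is used for Gaussian polynomials in \cite{Kane}. For each $\theta$, the processes $W_\theta$ and $W_{\theta+\pi/2}$ are independent Brownian motions.

We write $\|\cdot\|_p$ for the norm in $L^p(\P)$. If $F_n$ is a Hilbert space valued element of the $n$th chaos, then
\begin{align}\label{hyper}
\|F_n\|_p\le p^{n/2}\|F_n\|_2,\qquad p\ge2 .
\end{align}
This follows from Nelson's hypercontractivity theorem \cite[Chap.~5]{Janson}, which passes to vector valued functions because the Ornstein--Uhlenbeck semigroup is positive.

\begin{lemma}\label{lem:rot}
Let $\mathcal B$ be a separable Banach space and $p\ge2$. Let $F=\sum_{n\ge0}F_n$, where $F_n\in L^p(\Omega,\mathcal B)$ and $\|F_n\|_p\le a(b\sqrt p)^n/\sqrt{n!}$. Assume that $\varphi(F_n)$ belongs to the $n$th chaos for all $\varphi$ in a countable separating subset of $\mathcal B^*$. Then there is a random $2\pi$-periodic holomorphic function $\tilde F:\{|\operatorname{Im}z|<4\pi\}\to\mathcal B$, not depending on $p$, such that $\tilde F(\theta)=F(W_\theta)$ almost surely for each real $\theta$, and
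\[
\big\|\sup\nolimits_z\|\tilde F(z)\|\big\|_p\le2a\exp(c_0b^2p),\qquad c_0:=9e^{8\pi}.
\]
\end{lemma}

\begin{proof}
An $n$-fold iterated integral with respect to $W_\theta$ is a homogeneous polynomial of degree $n$ in $(\cos\theta,\sin\theta)$ with random coefficients. Hence, for each $\theta$, almost surely
\[
F_n(W_\theta)=\sum_{|j|\le n}F_{n,j}e^{ij\theta},\qquad F_{n,j}:=\frac1{2n+1}\sum_{l=0}^{2n}F_n(W_{\theta_l})e^{-ij\theta_l},\quad\theta_l=\frac{2\pi l}{2n+1}.
\]
Clearly $\|F_{n,j}\|_p\le\|F_n\|_p$. We have $2n+1\le3^n$, and $\sum_nx^n/\sqrt{n!}\le2e^{x^2}$ by the Cauchy--Schwarz inequality. Therefore $\sum_{n,j}e^{4\pi n}\|F_{n,j}\|_p\le2a\exp(c_0b^2p)$, and $\tilde F(z):=\sum_{n,j}F_{n,j}e^{ijz}$ has the stated properties.
\end{proof}

The next lemma is a form of the classical Cartan--Remez estimate, compare \cite[Lemma B]{NSV}.

\begin{lemma}\label{lem:cartan}
Let $f$ be holomorphic in the unit disc, with $|f|\le1$ and $|f(0)|\ge e^{-u}$ for some $u>0$. Then $\{x\in[-\frac14,\frac14]:|f(x)|\le\varepsilon\}$ has measure at most $6\varepsilon^{1/(4u)}$.
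\end{lemma}

\begin{proof}
Write $f=Bg$, where $B$ is the Blaschke product of the zeros $z_1,\dots,z_n$ of $f$ in $|z|\le\frac12$. Then $|g|\le1$, so $e^{-u}\le2^{-n}$ and $n\le2u$. Harnack's inequality in $|z|<\frac12$ gives $|g(x)|\ge e^{-3u}$ for $|x|\le\frac14$. Also $|B(x)|\ge\prod_i|x-z_i|/2$. If $n\ge1$, the arithmetic-geometric mean inequality yields
\[
|f(x)|^{-1/(4u)}\le e^{3/4}\prod_i\Big(\frac2{|x-z_i|}\Big)^{1/(2n)}\le\frac{e^{3/4}}n\sum_i\Big(\frac2{|x-z_i|}\Big)^{1/2}.
\]
So the integral of $|f|^{-1/(4u)}$ over $[-\frac14,\frac14]$ is at most $2\sqrt2\,e^{3/4}<6$. This bound also holds if $n=0$. Markov's inequality concludes the proof.
\end{proof}

\begin{theorem}\label{thm:event}
Assume \eqref{msobs}, which holds for every $\M\in\calL(H)$ if $(C,A)$ is $\tau$-exactly observable. Then
\begin{align}\label{smallball}
\P\big(\|Y_\tau^\xi\|\le e^{-\ell}\|\xi\|\big)\le c_1\exp(-c_2\ell^{2/3}),\qquad\xi\ne0,\ \ell\ge0,
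\end{align}
and \eqref{event} holds for every event of probability $p>0$. The constants $c,c_1,c_2>0$ depend only on $\kappa$, $\|\Psi_\tau\|$ and an upper bound $b>0$ for $\sqrt\tau\,\|\M\|\sup_{t\le\tau}\|T(t)\|$.
\end{theorem}

\begin{proof}
By homogeneity we may assume $2\|\Psi_\tau\|\|\xi\|=1$. Put $F=Y_\tau^\xi$ and $\kappa_0=\kappa\|\xi\|/2$. By \eqref{kernels}, the chaos components of $F$ satisfy $\|F_n\|_2\le\frac12b^n/\sqrt{n!}$. By \eqref{hyper}, Lemma \ref{lem:rot} applies for every exponent $p\ge2$. Thus $S:=\sup_z\|\tilde F(z)\|$ satisfies $\|S\|_p\le e^{Dp}$ with $D=c_0b^2$. Markov's inequality with $p=u/(2D)$ gives
\[
\P(S>e^u)\le e^{-u^2/(4D)},\qquad u\ge4D .
\]
Since $\|F\|_2\ge2\kappa_0$ and $\|F\|_4\le e^{4D}$, the Paley--Zygmund inequality gives
\[
p_0:=\P(\|F\|\ge\kappa_0)\ge9\kappa_0^4e^{-16D}.
\]
By independence of $W_\theta$ and $W_{\theta+\pi/2}$,
\begin{align}\label{average}
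p_0\,\P(\|F\|\le\varepsilon)=\E\int_0^{2\pi}\one_{\{\|\tilde F(\theta)\|\le\varepsilon\}}\one_{\{\|\tilde F(\theta+\pi/2)\|\ge\kappa_0\}}\frac{d\theta}{2\pi}.
\end{align}
Let $u\ge\max\{1,4D,\log(1/\kappa_0)\}$, and consider a realization for which $S\le e^u$ and the integral in \eqref{average} is not zero. There are then a real $\theta_0$ and a unit vector $y$ such that
$f(z)=e^{-u}\langle\tilde F(\theta_0+4\pi z),y\rangle$
satisfies $|f(0)|\ge e^{-2u}$ and $|f|\le1$ in the unit disc. As $z$ runs through $[-\frac14,\frac14]$, the point $\theta_0+4\pi z$ runs through a period. By Lemma \ref{lem:cartan}, the integral is at most $12\varepsilon^{1/(8u)}$. Consequently
\[
p_0\,\P(\|F\|\le\varepsilon)\le e^{-u^2/(4D)}+12\varepsilon^{1/(8u)} .
\]
The choice $\varepsilon=e^{-\ell}\|\xi\|$ and $u=\ell^{1/3}$ proves \eqref{smallball} for large $\ell$. It holds for all $\ell$ after enlarging $c_1\ge1$.

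Now let $\P(\Omega_0)=p>0$, and choose $\ell$ so that the right side of \eqref{smallball} equals $p/2$. Then $\E(\one_{\Omega_0}\|Y_\tau^\xi\|^2)\ge\frac p2e^{-2\ell}\|\xi\|^2$, which gives \eqref{event}.
\end{proof}

\section{Reconstruction of the initial state from one sample path}\label{sec:recon}
The null set on which two outputs may coincide depends on the two initial states, so Theorem \ref{thm:event} does not tell the observer how to find $\xi$. We now address this problem. Throughout the section we assume \eqref{obs} and $\M\ne0$, and we fix a left inverse $\Psi^+$ of $\Psi_\tau$ with $\|\Psi^+\|\le1/\delta$. We put
\[
\Theta:=\frac{\|\Psi_{2\tau}\|}\delta\ge1,\qquad\beta:=\Theta\|\M\|,\qquad v:=\beta^2\tau,\qquad\calE:=e^{\beta W(\tau)-v/2}.
\]
Note that $\calE=\I(k)$ for the scalar kernel $k(\alpha)=\beta^{|\alpha|}\one_{\{\alpha\subset[0,\tau]\}}$.

\subsection{Systems with a bounded noise operator}
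We first show that the output and the final state together determine the initial state.

\begin{proposition}\label{prop:inverse}
We have $I-\Psi^+O_\tau\prec\Theta(\calE-1)$ and $U_\tau\prec\Theta\calE$. Moreover, there are kernels $P\prec\delta^{-1}e^v\calE$ and $Q\prec\Theta e^v\calE$ such that
\begin{align}\label{bezout}
PO_\tau+QU_\tau=I .
\end{align}
\end{proposition}

\begin{proof}
For $0\le t\le\tau$, let $\Pi_t:\Y_{2\tau}\to\Y_\tau$ be given by $\Pi_ty=y(t+\cdot)|_{[0,\tau]}$. Consider the predicted output
\[
\hat Y(t):=\E(Y^\xi_{2\tau}\mid\mathcal F_t)=\Psi_{2\tau}\xi+\int_0^t\Psi^s_{2\tau}\M X(s)\,dW(s).
\]
Since $\Pi_t\Psi_{2\tau}^s=\Psi_\tau T(t-s)$ for $s\le t$, we have $\Pi_t\hat Y(t)=\Psi_\tau X(t)$. So $\hat Y$ solves a closed equation with bounded coefficients:
\[
d\hat Y(t)=B(t)\hat Y(t)\,dW(t),\qquad B(t):=\Psi_{2\tau}^t\M\Psi^+\Pi_t,\qquad\|B(t)\|\le\beta .
\]
Thus $\hat Y(\tau)=\I(V\Psi_{2\tau}\xi)$, where $V(\alpha)=B(s_n)\cdots B(s_1)$ for $\alpha\subset[0,\tau]$. On the other hand $\hat Y(\tau)=(Y_\tau^\xi,\Psi_\tau X(\tau))$, so that
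\[
V\Psi_{2\tau}=\Pi_0^*O_\tau+\Pi_\tau^*\Psi_\tau U_\tau .
\]
The first two assertions follow, because $V\prec\calE$ and $V-I\prec\calE-1$.

To invert $V$, we use the usual equation for the adjoint of an inverse flow,
\[
dz(t)=(B(t)^*)^2z(t)\,dt-B(t)^*z(t)\,dW(t),\qquad z(0)=y\in\Y_{2\tau}.
\]
The evolution family of its drift has norm at most $e^{\beta^2(t-s)}$. Picard iteration therefore gives $z(\tau)=\I(Z^*y)$ for a kernel $Z\prec e^v\calE$. By It\^o's formula, $\langle\hat Y(t),z(t)\rangle$ is constant. By Lemma \ref{lem:calc}(ii), this means that $ZV\Psi_{2\tau}=\Psi_{2\tau}$. Multiplying on the left by $\Psi^+\Pi_0$, we obtain \eqref{bezout} with $P=\Psi^+\Pi_0Z\Pi_0^*$ and $Q=\Psi^+\Pi_0Z\Pi_\tau^*\Psi_\tau$.
\end{proof}

The Neumann series for the inverse of $\Psi^+O_\tau$ need not converge, however small the noise. We stop it where its majorant is smallest, and use \eqref{bezout} to pass the remainder on to the next time interval.

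\begin{theorem}\label{thm:recon}
Let $(C,A)$ be $\tau$-exactly observable, and let $\|\M\|$ be so small that
\[
q:=8(1+\Theta)^4\exp\Big(-\frac{\log^2(1+1/\Theta)}{2\Theta^2\tau\|\M\|^2}\Big)<1 .
\]
Then for each $k\ge1$ there is a kernel $\calR_k$ from $\Y_{k\tau}$ to $H$, living on $[0,k\tau]$, such that
\begin{align}\label{stable}
\Big(\E\big\|\calR_k^\omega(Y_{k\tau}^\xi+y)-\xi\big\|^2\Big)^{1/2}\le q^{k/2}\|\xi\|+\frac6{\delta\sqrt{1-q}}\|y\|
\end{align}
for every $\xi\in H$ and every deterministic measurement error $y\in\Y_{k\tau}$. In particular $\err(k\tau)\le q^k$. Moreover $\calR_k^\omega Y^\xi_{k\tau}\to\xi$ almost surely for each $\xi$, so that $\err(\infty)=0$.
\end{theorem}

\begin{proof}
Let $K=I-\Psi^+O_\tau$. For an integer $n\ge0$ to be chosen, define
\[
R:=\sum_{j<n}K^j\Psi^++K^nP,\qquad N:=K^nQ,\qquad\zeta:=\big(\Theta(\calE-1)\big)^n\cdot\Theta e^v\calE\cdot\Theta\calE .
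\]
From \eqref{bezout} we get
\begin{align}\label{bezout2}
RO_\tau+NU_\tau=I .
\end{align}
The variable $\zeta$ is the product of the majorants of $N$ and $U_\tau$ given by Proposition \ref{prop:inverse}. Since $I\prec\calE$ and $\Theta\ge1$, we also have $N\prec\zeta$ and $K^nP\prec\delta^{-1}\zeta$.

We choose $n$ so that $\E\zeta^2\le q$. Put $r=\log(1+1/\Theta)$, so that $r\le\log2$ and $1\le(1+\Theta)r\le2$. The concave function $x\mapsto\log(\Theta(e^x-1))$ vanishes at $r$ with slope $1+\Theta$. The variable $G=\log\calE$ is Gaussian with mean $-v/2$ and variance $v$. Hence
\begin{align}\label{tangent}
\Theta|\calE-1|\le\Theta(e^{|G|}-1)\le e^{(1+\Theta)(|G|-r)},\qquad\E e^{p|G|}\le2e^{pv/2+p^2v/2}\quad(p\ge0).
\end{align}
Since $q=8(1+\Theta)^4e^{-r^2/(2v)}<1$, we have $v<r^2/9$, and so $r/v>4$. Let $n\ge0$ be the largest integer for which $p:=2n(1+\Theta)+4\le r/v$. Then
\[
-pr+\frac{p^2v}2=-\frac{r^2}{2v}+\frac v2\Big(\frac rv-p\Big)^2\le-\frac{r^2}{2v}+2v(1+\Theta)^2\le-\frac{r^2}{2v}+\frac89 .
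\]
Using \eqref{tangent}, $\Theta e^r=1+\Theta$ and $2v+r/2+8/9<\log4$, we obtain
\[
\E\zeta^2\le2\Theta^4e^{2v}e^{-(p-4)r+pv/2+p^2v/2}\le2(1+\Theta)^4e^{2v+r/2+8/9}e^{-r^2/(2v)}\le q .
\]
For $j<n$, the same estimates with $p$ replaced by $2j(1+\Theta)\le r/v$ give
\[
\E(\Theta|\calE-1|)^{2j}\le2e^{r/2}e^{-j(1+\Theta)r}\le3e^{-j}.
\]
Therefore $R\prec\rho$ for a variable $\rho$, measurable with respect to $\mathcal F_\tau$, with
$\|\rho\|_2\le\delta^{-1}(\sqrt3\sum_{j\ge0}e^{-j/2}+1)\le6/\delta$.

Let $R_{(j)},N_{(j)},O_{(j)},U_{(j)}$ be the translates of $R,N,O_\tau,U_\tau$ by $j\tau$. Identify $\Y_{k\tau}$ with the sum of $k$ copies of $\Y_\tau$, and set
\[
\calR_k(y_0,\dots,y_{k-1}):=\sum_{j<k}N_{(0)}\cdots N_{(j-1)}R_{(j)}y_j .
\]
By \eqref{cocycle}, the $j$th component of $O_{k\tau}$ is $O_{(j)}U_{(j-1)}\cdots U_{(0)}$. By \eqref{bezout2}, $R_{(j)}O_{(j)}=I-N_{(j)}U_{(j)}$. So the sum telescopes, and Lemma \ref{lem:calc}(i) gives
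\[
I-\calR_kO_{k\tau}=N_{(0)}\cdots N_{(k-1)}U_{(k-1)}\cdots U_{(0)}\prec\prod_{j<k}\zeta\circ\vartheta_{j\tau}.
\]
The factors on the right are independent, so their product has second moment at most $q^k$. In the same way,
\[
\|\I(\calR_ky)\|_2\le\frac6\delta\sum_{j<k}q^{j/2}\|y_j\|\le\frac{6\|y\|}{\delta\sqrt{1-q}}.
\]
By Lemma \ref{lem:calc}(iii), $\calR_k^\omega(Y_{k\tau}^\xi+y)=\I(\calR_kO_{k\tau}\xi)+\I(\calR_ky)$ almost surely. This proves \eqref{stable}. The almost sure convergence follows from $\sum_kq^k<\infty$.
\end{proof}

\begin{example}
Consider $dX=-i\Delta X\,dt+a(x)X\,dW$ in $L^2((0,\pi)^2)$, with Neumann boundary conditions and $a\in L^\infty$. Let the output be the trace of $X$ on a nonempty open part of the boundary. The deterministic system is exactly observable in some time $\tau$ \cite[Proposition 3.2]{RTTT}. So \eqref{event} holds for every $a$. If $\|a\|_\infty$ is small, one realization of $(W,Y)$ on $[0,t]$, $t\ge\tau$, determines the initial state with relative mean square error at most $\exp(-ct/\|a\|_\infty^2)$.
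\end{example}

\subsection{Almost sure exact observability for Schatten class noise}
Let $\Sp$ denote the Schatten class of order $p$. Stochastic flows with values in such classes are studied in \cite{Fl} for $p=2$ and in \cite[Section 5]{GP} for $p\ge2$. The estimate we need follows directly from \eqref{product}.

\begin{lemma}\label{lem:schatten}
Let $p\ge2$ be an even integer. Let $K$ be a kernel with $\|K(\alpha)\|_{\Sp}\le k(\alpha)$ for a scalar kernel $k$. Then almost surely $K^\omega$ is everywhere defined and belongs to $\Sp$, and $\E\|K^\omega\|_{\Sp}^p\le\E\,\I(k)^p$.
\end{lemma}

\begin{proof}
Let $L$ be the compression of $K$ to the first $n$ basis vectors of its two spaces. The random matrix $\I(L)$ satisfies
\[
\E\|\I(L)\|_{\Sp}^p=\E\operatorname{tr}\I\big((L^*L)^{p/2}\big)=\operatorname{tr}\big[(L^*L)^{p/2}(\emptyset)\big].
\]
By \eqref{product}, the right side is a sum of integrals of traces of products $L(\alpha_1)^*L(\alpha_2)\cdots L(\alpha_p)$. By H\"older's inequality for Schatten norms, it is at most the same expression formed with $k$, which is $\E\,\I(k)^p$. The norms of the compressions increase with $n$, so they are almost surely bounded, by monotone convergence. Hence the matrices are the compressions of an operator in $\Sp$, to which they converge in $\Sp$. The adjoint of this operator maps $f_j$ to $\I(K^*f_j)(\omega)$ for every $j$, so the operator is $K^\omega$.
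\end{proof}

The next proof follows the compactness-uniqueness scheme of \cite{BLR}. That scheme ends with a unique continuation theorem for eigenfunctions, which has no direct counterpart when the coefficients depend on time. We replace it by a zero-one law and the independence of Brownian increments.

\begin{theorem}\label{thm:as}
Let $(C,A)$ be $\tau$-exactly observable, let $\M\in\Sp$ for some $p<\infty$, and let $t>\tau$. Then, for almost every $\omega$, the operator $O_t^\omega:H\to\Y_t$ is bounded and there is $\delta(\omega)>0$ such that
\[
\|O_t^\omega x\|\ge\delta(\omega)\|x\|\qquad\text{for all }x\in H .
\]
In particular, $\err(t)=0$.
\end{theorem}

\begin{proof}
We may take $p$ to be an even integer. Fix $s>0$ and put $b=\|\M\|_{\Sp}\sup_{s'\le s}\|T(s')\|$. For $\alpha\ne\emptyset$, the $\Sp$-norms of $O_s(\alpha)$ and $U_s(\alpha)$ are bounded by a constant times $b^{|\alpha|}$. By Lemma \ref{lem:schatten}, $O_s^\omega-\Psi_s$ and $U_s^\omega-T(s)$ are almost surely compact. Almost sure identities between such bounded operators that hold for each fixed $x$ hold for all $x$ at once, by density. This applies to the pathwise form of \eqref{cocycle}.

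For $s\ge\tau$, the operator $O_s^\omega$ is a compact perturbation of an operator which is bounded below. So it has closed range and a finite dimensional null space. It remains to show that $O_t^\omega$ is injective.

We first claim that, for $s\ge\tau$, the dimension of $\ker O_s^\omega$ is almost surely a constant $d(s)$. Apply Lemma \ref{lem:schatten} to the part of $O_s$ carried by $|\alpha|=n\ge1$. By \eqref{hyper}, the resulting operator has norm at most $\|\Psi_s\|(b\sqrt{sp})^n/\sqrt{n!}$ in $L^p(\Omega,\Sp)$. So Lemma \ref{lem:rot} applies to $F(\omega)=O_s^\omega-\Psi_s$, with $\mathcal B=\Sp$ and the matrix entries as functionals. Put $\tilde O(z)=\Psi_s+\tilde F(z)$. The function
\[
z\mapsto(\Psi_s^*\Psi_s)^{-1}\tilde O(\bar z)^*\tilde O(z)
\]
is holomorphic in a strip, and its values are compact perturbations of the identity. For such a function, the dimension of the null space is constant outside a discrete set \cite[Chap.~I, Theorem 5.1]{GK}. At a real point $\theta$, this null space is $\ker\tilde O(\theta)$. By Fubini's theorem, there is a deterministic $\theta$ such that $\dim\ker O_s^{W_\theta}=\dim\ker O_s^{W_{\theta+\pi/2}}$ almost surely. The two sides are independent copies of $\dim\ker O_s^\omega$, which proves the claim.

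By \eqref{cocycle}, the integer valued function $d$ is nonincreasing on $[\tau,t]$. So we can choose $s\ge\tau$ and $0<h<\tau$ with $s+h\le t$ and $d(s)=d(s+h)$. Put $\calN(\omega)=\ker O_s^\omega$. This space contains $\ker O_{s+h}^\omega$ and has the same dimension, so the two coincide almost surely. Now \eqref{cocycle} gives
\[
U_h^\omega\calN(\omega)\subset\calN(\vartheta_h\omega).
\]
Moreover $U_h^\omega$ is injective on $\calN(\omega)$. Indeed, let $x\in\calN(\omega)$ with $U_h^\omega x=0$. Then $O_\tau^\omega x=0$ and $U_\tau^\omega x=0$, by \eqref{cocycle}. If $(e_j)$ is an orthonormal basis of $H$, then \eqref{bezout} and Lemma \ref{lem:calc}(ii) show that almost surely
\[
\langle x',e_j\rangle=\langle O_\tau^\omega x',\I(P^*e_j)(\omega)\rangle+\langle U_\tau^\omega x',\I(Q^*e_j)(\omega)\rangle\qquad\text{for all }x'\in H\text{ and all }j.
\]
Hence $x=0$. Since $\calN(\omega)$ and $\calN(\vartheta_h\omega)$ both have dimension $d(s)$, the inclusion above is an equality. By iteration,
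\[
\calN(\vartheta_{kh}\omega)=U_{kh}^\omega\calN(\omega)\qquad\text{almost surely, for all }k\ge1 .
\]
Take $kh\ge s$, and identify subspaces with their orthogonal projections. The right side is $\mathcal F_{kh}$-measurable, while the left side is independent of $\mathcal F_{kh}$. Thus $\calN(\vartheta_{kh}\omega)$, and with it $\calN(\omega)$, is almost surely a fixed subspace $\calN_*$. For $x\in\calN_*$ we have $\Psi_sx=\E Y_s^x=0$, so $x=0$ by \eqref{obs}. Hence $d(t)\le d(s)=0$.

Finally, $((O_t^\omega)^*O_t^\omega)^{-1}(O_t^\omega)^*Y_t^\xi=\xi$ almost surely, so $\err(t)=0$.
\end{proof}

\begin{example}\label{ex:wave}
Let $\mathscr O\subset\R^n$ be a smooth bounded domain, $\Sigma\subset\partial\mathscr O$ relatively open and $a\in L^\infty(\mathscr O)$. Consider
\begin{align*}
\begin{cases}
d\dot w=\Delta w\,dt+a(x)w\,dW(t)&\text{in }\mathscr O,\\
w=0&\text{on }\partial\mathscr O,\\
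Y=\partial_\nu w&\text{on }\Sigma,
\end{cases}
\end{align*}
with state $(w,\dot w)\in H=H_0^1(\mathscr O)\times L^2(\mathscr O)$. The observation is admissible \cite[Chap.~7]{TW}. Assume that the free wave equation is exactly observable from $\Sigma$ in time $\tau$, as is the case under the geometric control condition of \cite{BLR}. The operator $\M(w,\dot w)=(0,aw)$ factors through the embedding of $H_0^1$ into $L^2$. By Weyl's law its singular values are $O(j^{-1/n})$, so $\M\in\Sp$ for $p>n$. By Theorem \ref{thm:as}, for $t>\tau$ and almost every $\omega$,
\[
\delta(\omega)^2\big(\|w(0)\|_{H_0^1}^2+\|\dot w(0)\|_{L^2}^2\big)\le\int_0^t\!\!\int_\Sigma|\partial_\nu w(s,x,\omega)|^2\,dx\,ds
\]
for all initial data simultaneously, the trace being taken in its version $O^\omega_t$ which is continuous in the data. Neither smallness nor smoothness of $a$ is required.
\end{example}

\section{Application to transport systems: optimality of the results}\label{sec:transport}
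Our examples are first built in discrete time, and then embedded in a transport equation whose state carries a clock.

Let $E_0$ be a Hilbert space, $E=E_0\oplus E_0$, $G(a,b)=a$, and $D,N\in\calL(E)$. Let $\mathcal Z=H^{-1}(\R/\mathbb Z)$, with a translation invariant Hilbert norm for which the Dirac masses $\mathbf d_x$ are unit vectors. Fix a smooth real $1$-periodic function $\psi$ which vanishes on $[0,\frac12]$ and satisfies $\int_0^1\psi^2=1$. Multiplication by $\psi(\cdot-x)$ is bounded on $\mathcal Z$, uniformly in $x$, and it maps $\mathbf d_{x+t}$ to $\psi(t)\mathbf d_{x+t}$. We write $D,G$ also for $D\otimes I$, $G\otimes I$, and define
\begin{align}\label{transport}
\begin{split}
&H=L^2([0,1],E\otimes\mathcal Z),\qquad Af=f'\ \text{ for }f\in W^{1,2}\text{ with }f(1)=Df(0),\\
&Cf=Gf(0),\qquad(\M f)(x)=\big(N\otimes\psi(\cdot-x)\big)f(x).
\end{split}
\end{align}
Extend $f\in H$ to $[0,\infty)$ by $f(x+k)=D^kf(x)$. Then $T(t)f=f(t+\cdot)$ and $\Psi f=Gf$. So $C$ is admissible, and $(C,A)$ is $2$-exactly observable whenever $w\mapsto(Gw,GDw)$ is bounded below on $E$.

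Let $\iota:E\to H$ be the isometry $(\iota w)(x)=\sqrt2\,\one_{(0,1/2)}(x)\,w\otimes\mathbf d_x$. The variables $g_k=\int_{k-1}^k\psi\,dW$, $k\ge1$, are independent standard Gaussians.

\begin{lemma}\label{lem:embed}
Let $\xi=\iota w_0$, and define $w_k=\exp(g_kN-\frac12N^2)Dw_{k-1}$ for $k\ge1$. Then the system \eqref{sys} given by \eqref{transport} satisfies $X(k)=\iota w_k$ for $k\ge0$. Its output on $[k,k+1]$ is $(G\iota w_k)(\cdot-k)$, which depends only on $Gw_k$ and has norm $\|Gw_k\|$.
\end{lemma}

\begin{proof}
By \eqref{cocycle}, it suffices to consider the interval $[0,1]$. The value of $T(t)\xi$ at $x$ lies in $E\otimes\mathbf d_{x+t}$. Hence $\M T(t)\xi=0$ and $X(t)=T(t)\xi$ for $t\le\frac12$. For $\frac12\le t\le1$, put
\[
(\iota_tw)(x)=\sqrt2\,\one_{(1-t,\,3/2-t)}(x)\,w\otimes\mathbf d_{x+t}.
\]
Then $X(\frac12)=\iota_{1/2}Dw_0$ and $\iota_1=\iota$. For $\frac12\le s\le t\le1$ we have
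\[
T(t-s)\iota_s=\iota_t,\qquad\M\iota_t=\psi(t)\iota_tN,\qquad\Psi_1^s\iota_s=0 .
\]
So $X(t)=\iota_tw(t)$, where $dw=\psi Nw\,dW$ and $w(\frac12)=Dw_0$. This gives $X(1)=\iota w_1$. The integral in \eqref{output} vanishes for $t=1$, so $Y_1^\xi=G\iota w_0$.
\end{proof}

We begin with the estimates of Section \ref{sec:events}.

\begin{theorem}\label{thm:sharp1}
There is a $2$-exactly observable pair $(C,A)$ with the following property. For every $\varepsilon>0$ there are $\M$ with $\|\M\|\le\varepsilon$, a state $\xi\ne0$ and $c>0$ such that
\[
\P\big(\|Y_2^\xi\|\le e^{-\ell}\|\xi\|\big)\ge\exp(-c\,\ell^{2/3}),\qquad\ell\ge1 .
\]
Hence the exponents $2/3$ in \eqref{smallball} and $3/2$ in \eqref{event} cannot be improved.
\end{theorem}

\begin{proof}
The entire function $\phi(z)=\prod_{j\ge1}(1-4^{-j}z^2)^{2^j}$ is nonnegative on $\R$, and
\[
\log|\phi(z)|\le\sum_{j\ge1}2^j\log(1+4^{-j}|z|^2)\le2\int_0^\infty\log(1+|z|^2/s^2)\,ds=2\pi|z| .
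\]
Let $g,g'$ be independent standard Gaussians and $0<\lambda\le1$. Put $f(z)=\phi(\lambda z)/\E\phi(\lambda g)$ and $m_n=\E f^{(n)}(g)$. The denominator is continuous and positive for $\lambda\in[0,1]$. Cauchy's estimate on circles of radius $n$ therefore gives $|m_n|\le c'(e^{2\pi}\lambda)^n$, with $c'$ independent of $\lambda$.

Let $E_0=\ell^2(\mathbb N_0)$, $\mu=2e^{2\pi}\lambda$ and $b=(m_n\mu^{-n})_{n\ge0}$, so that $b_0=1$ and $\|b\|\le2c'$. Let $N_1$ be $\mu$ times the backward shift. Then $(e^{zN_1}b)_0=\sum_nm_nz^n/n!=\E f(z+g)$. By the mean value property, for real $x$,
\[
\big(e^{xN_1-N_1^2/2}b\big)_0=\E\big(e^{(x+ig')N_1}b\big)_0=\E f(x+g+ig')=f(x).
\]
Define $J:E_0\to E$ and $J':E\to E_0$ by $Jy=(y_0b,\,y-y_0b)$ and $J'(y,y')=y+y'$. Then $J'J=I$. In \eqref{transport} take $D(y,y')=(y',0)$ and $N=JN_1J'$. The pair $(C,A)$ is $2$-exactly observable and does not depend on $\lambda$, while $\|\M\|=O(\lambda)$. Fix $\lambda$ with $\|\M\|\le\varepsilon$. For $w_0=(0,b)$ we have $Gw_0=0$ and $Dw_0=Jb$, so $Gw_1=f(g_1)b$. By Lemma \ref{lem:embed}, $\xi=\iota w_0$ satisfies
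\[
\|Y_2^\xi\|=|f(g_1)|\,\|\xi\| .
\]

Given $\ell\ge1$, choose $u=2^j$, $j\ge1$, in $[\ell^{1/3},2\ell^{1/3}]$. The function $\phi$ vanishes to order $u$ at the point $u$, and $|\phi|\le e^{4\pi u}$ on the disc $|z-u|\le u$. By the Schwarz lemma, $|\phi(z)|\le(e^{4\pi}|z-u|)^u$ on this disc. Hence
\[
\P\big(|\phi(\lambda g_1)|\le e^{-\ell}\big)\ge\P\big(|\lambda g_1-u|\le e^{-4\pi-\ell/u}\big)\ge\frac1{\sqrt{2\pi}}\exp\Big(-4\pi-\frac\ell u-\frac{(u+1)^2}{2\lambda^2}\Big).
\]
The right side is at least $\exp(-c\ell^{2/3})$, and passing from $\phi(\lambda\,\cdot)$ to $f$ only changes $c$. For the assertion on \eqref{event}, take $\Omega_0=\{\|Y_2^\xi\|\le e^{-\ell}\|\xi\|\}$ and let $\ell\to\infty$.
\end{proof}

The last theorem shows that Theorem \ref{thm:recon} has the right dependence on both the time and the noise intensity, and that its smallness assumption cannot be dropped. It also shows that Theorem \ref{thm:as} fails for general bounded $\M$.

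\begin{theorem}\label{thm:sharp2}
There are a $2$-exactly observable pair $(C,A)$ and an operator $\M_0\in\calL(H)$ such that the system \eqref{sys} with $\M=\lambda\M_0$ has the following properties.
\begin{itemize}
\item[\rm(i)] If $0<\lambda\le1$, then $\err(t)\ge\frac14\exp(-5t/\lambda^2)$ for all $0<t<\infty$.
\item[\rm(ii)] If $\lambda\in i\R$ and $|\lambda|\ge\frac32$, then $\err(\infty)\ge\frac14$. Moreover, for every Borel map $\calR$ there is $\xi\in H$ such that $\calR(W,Y_\infty^\xi)\ne\xi$ almost surely.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\mathbb M$ be the set of finitely supported multi-indices $\nu:\mathbb Z\to\mathbb N_0$. Put $|\nu|=\sum_j\nu_j$. Let $h(\nu)$ be the largest $j\ge1$ with $\nu_j\ne0$, or $0$ if there is none. Let $E_0$ be the space of families $b=(b_\nu)_{\nu\in\mathbb M}$ with
\[
\|b\|^2=\sum_\nu16^{-h(\nu)}|b_\nu|^2<\infty .
\]
Define $(B_kb)_\nu=b_{\nu+1_k}$, where $1_k$ is the $k$th unit multi-index. Define $(Sb)_\nu=b_{\nu'}$, where $\nu'_j=\nu_{j-1}$. Then $B_0$ is a contraction. Since $h(\nu)\le h(\nu')\le h(\nu)+1$, the operator $S$ is invertible and $\|b\|\le\|Sb\|\le4\|b\|$. Moreover $B_0S^k=S^kB_k$. In \eqref{transport} take
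\[
D(a,b)=(Sb,Sb),\qquad N=\lambda N_0,\qquad N_0(a,b)=(B_0b,b).
\]
Then $(C,A)$ is $2$-exactly observable. Since $N_0^2=N_0$, we have
\[
\exp(g_kN-\tfrac12N^2)=I+(\calE_k-1)N_0,\qquad\calE_k:=e^{\lambda g_k-\lambda^2/2}.
\]
For $w_0=(0,b)$ we find by induction that $Gw_0=0$ and
\begin{align}\label{hidden}
Gw_k=\calE_1\cdots\calE_{k-1}\,S^k\big(I+(\calE_k-1)B_k\big)b,\qquad k\ge1 .
\end{align}
With Lemma \ref{lem:embed}, this gives a version of the output for $\xi=\iota(0,b)$ which is Borel in $(\omega,b)$.

Fix $0<t\le\infty$. Let $\mathbb M_t$ consist of the multi-indices supported in $\{k:1\le k<t\}$, and put
\[
\Omega_t:=\{|\calE_k|\ge3\text{ for all }1\le k<t\}.
\]
For $\omega\in\Omega_t$, the numbers $z_k=(1-\calE_k)^{-1}$, $1\le k<t$, satisfy $|z_k|\le\frac12$. Define $\chi=\chi(\omega)$ by $\chi_\nu=\prod_kz_k^{\nu_k}$ for $\nu\in\mathbb M_t$, and $\chi_\nu=0$ otherwise. We will use the bound
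\begin{align}\label{sum}
\sum_{\nu\in\mathbb M_t}4^{-h(\nu)}2^{-|\nu|}\le\sum_{j\ge0}4^{-j}2^j=2 .
\end{align}
It shows that $\chi\in E_0$, and clearly $\|\chi\|\ge1$. We have $B_k\chi=z_k\chi$ for $1\le k<t$. By \eqref{hidden}, adding a multiple of $\chi(\omega)$ to $b$ does not change the output on $[0,t]$ along the path $\omega$.

We now draw the initial state at random, independently of $W$. Let $(\gamma_\nu)_{\nu\in\mathbb M_t}$ be independent standard complex Gaussians. Put $b_\nu=\sigma_\nu\gamma_\nu$ with $\sigma_\nu^2=4^{h(\nu)}2^{-|\nu|}$, and $b_\nu=0$ outside $\mathbb M_t$. Let $\xi=\iota(0,b)$, and write $\E_\gamma$ for the expectation over $\gamma$. By \eqref{sum}, $\E_\gamma\|\xi\|^2\le2$.

Fix $\omega\in\Omega_t$. Again by \eqref{sum}, the sequence $u=(\chi_\nu/\sigma_\nu)_{\nu\in\mathbb M_t}$ satisfies $1\le\|u\|_{\ell^2}^2\le2$. The complex Gaussian variable
\[
\eta:=\|u\|_{\ell^2}^{-2}\sum_\nu\gamma_\nu\bar u_\nu
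\]
is centered and has variance at least $\frac12$. It is uncorrelated with every $\gamma_\nu-\eta u_\nu$, and so it is independent of $b-\eta\chi$. The output on $[0,t]$ is a function of $b-\eta\chi$. Therefore, for every Borel map $\calR$,
\[
\E_\gamma\|\calR(\omega,Y_t^\xi(\omega))-\xi\|^2\ge\|\chi\|^2\,\E_\gamma|\eta|^2\ge\tfrac12,
\]
and $\calR(\omega,Y_t^\xi(\omega))\ne\xi$ for almost every $\gamma$. We integrate over $\Omega_t$ and use Fubini's theorem. This gives
\[
\err(t)\ge\tfrac14\P(\Omega_t),
\]
and shows that, for some deterministic $\xi$, the map $\calR$ fails almost everywhere on $\Omega_t$.

If $0<\lambda\le1$, then $\lambda^{-1}\log3+\lambda/2\le1.6/\lambda$, so
\[
\P(\calE_k\ge3)\ge\P(1.6/\lambda\le g_k\le2.6/\lambda)\ge(2\pi)^{-1/2}e^{-3.38/\lambda^2}\ge e^{-5/\lambda^2}.
\]
By independence $\P(\Omega_t)\ge e^{-5t/\lambda^2}$, which proves (i). If $\lambda\in i\R$ and $|\lambda|\ge\frac32$, then $|\calE_k|=e^{|\lambda|^2/2}\ge3$ for all $k$. Thus $\P(\Omega_\infty)=1$, which proves (ii).
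\end{proof}

\begin{remark}
For the system of Theorem \ref{thm:sharp2}, with $t\ge2$ and small $\lambda>0$, we obtain
\[
\tfrac14\exp(-5t/\lambda^2)\le\err(t)\le\exp(-ct/\lambda^2).
\]
For every $\lambda\in\mathbb C$, this system satisfies \eqref{msobs} with $\tau=2$ and a constant independent of $\lambda$. It also separates each pair of states almost surely, by Theorem \ref{thm:event}. There is no contradiction, because the invisible direction $\chi(\omega)$ depends on the noise path. Any fixed direction is invisible with probability zero, so mean square observability does not detect the loss of information.
\end{remark}

\end{document}
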